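\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of Online-to-PAC Conversions:\\
Lower Bounds via Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online-to-PAC conversion of Lugosi and Neu turns regret bounds into generalization bounds. It lets the analyst choose the online algorithm, the regularizer and the norm with full knowledge of the data distribution. We show that this freedom is not enough for stochastic convex optimization. For \emph{every} learning algorithm with excess risk $\eps$ on convex Lipschitz problems, there is a distribution on which \emph{every} two-sided bound that holds uniformly over posteriors, based on any real-valued complexity measure, is at least of order $1/(\eps\sqrt n)$. For smooth losses the barrier is $1/(\eps^2 n)$. Both barriers are tight. The best rates that such bounds can certify are therefore $n^{-1/4}$ and $n^{-1/3}$, and they stay bounded away from zero for all algorithms that learn at the optimal rate $n^{-1/2}$. The conditional version of the conversion escapes this example. For that version we show that $\gamma$-uniform stability yields a bound of order $\gamma\sqrt n$ and, in general, nothing better.
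\end{abstract}

\noindent\textbf{Keywords:} generalization error, regret analysis, lower bounds, stochastic convex optimization, stability

\section{Introduction}
A learner observes a sample $S_n=(Z_1,\dots,Z_n)$ of independent draws from a distribution $\mu$ and returns a \emph{posterior} $Q_n\in\Delta_\W$, that is, a distribution over a hypothesis class $\W$. We allow $Q_n$ to depend on an independent random seed as well. It may thus be the conditional law of a randomized output, or the point mass at that output. Given a loss function $\ell$ with values in $[0,1]$, the risk and the training error of a hypothesis are
\[
F(w)=\E_{Z\sim\mu}[\ell(w,Z)]\qquad\text{and}\qquad L(w,S_n)=\frac1n\sum_{t=1}^n\ell(w,Z_t).
\]
Both extend to $P\in\Delta_\W$ by averaging, and the \emph{generalization error} of $P$ is $\gen(P,S_n)=F(P)-L(P,S_n)$. We call an algorithm \emph{$\eps$-accurate} if $\E[F(Q_n)]-\inf_wF(w)\le\eps$ for every finitely supported $\mu$.

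Lugosi and Neu \cite{LN23} observed that $n\,\gen(P,S_n)$ equals, up to a martingale, the regret against $P$ of any online learner facing the costs $c_t=\ell(\cdot,Z_t)-F$. Exponential weights then gives the PAC-Bayesian bounds. Follow the Regularized Leader (FTRL) gives a much larger family, in which the relative entropy is replaced by any functional of the posterior that is strongly convex in some norm. Since the online learner is never run, the functional and the norm may be tailored to both $\mu$ and the learning algorithm. Lugosi and Neu contrast these comparator-dependent guarantees with uniform convergence, and in their conclusion they suggest that algorithmic stability should also be within reach of the method.

Stochastic convex optimization is the natural place to test this suggestion. Convex Lipschitz losses on a Euclidean ball can be learned at the rate $n^{-1/2}$ in every dimension, although uniform convergence over the ball fails \cite{SSSS10,Fel16}. Regularized empirical risk minimization attains this rate, and stability shows that its generalization error is of the same order up to a logarithm, with high probability \cite{FV19,BKZ20}. We ask whether some regularizer yields a comparable bound, either for this algorithm or for any other accurate one.

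Our main result is that none does. For every $\eps$-accurate algorithm there is a distribution on which any set of posteriors that contains $Q_n$ with probability $1/4$ has uniform deviations of order at least
\[
\frac{1}{\eps\sqrt n}\quad\text{for Lipschitz losses},\qquad\qquad \frac{1}{\eps^2n}\quad\text{for smooth losses}.
\]
The regret bounds used in \cite{LN23} remain valid when all costs change sign. They therefore control such deviations on the sublevel sets of the regularizer, and they inherit the lower bound. A matching regret analysis shows that the best rates certifiable in this way are exactly $n^{-1/4}$ and $n^{-1/3}$.

We also study the conditional game of \cite[Section 4.1]{LN23}, in which the online learner sees a ghost sample. This game can certify every approximate empirical risk minimizer that generalizes, so it escapes the main result. It still does not capture stability. For $\gamma$-uniformly stable algorithms it recovers the order $\gamma\sqrt n$ of the high-probability bound of Bousquet and Elisseeff \cite{BE02} and cannot improve on it, even in expectation, where the truth is at most $\gamma$.

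The closest earlier results fall into two groups. The first rules out \emph{particular complexity measures}. Livni and Moran \cite{LM20} do so for PAC-Bayesian bounds on thresholds, and Haghifam et al.\ \cite{HRTSRD23} for several information-theoretic bounds applied to gradient descent. Livni \cite{Liv23} shows that every accurate algorithm for stochastic convex optimization has mutual information growing with the dimension. Attias et al.\ \cite{ADHLR24} show that its conditional mutual information is of order at least $\eps^{-2}$. In the hard instances of these last two papers the centered losses are affine in $w$. Online gradient descent then has regret $O(\sqrt n)$, so these instances are easy for online-to-PAC conversions.

The second group rules out distribution-dependent uniform convergence for \emph{particular algorithms}. This line was started by Nagarajan and Kolter \cite{NK19}. It includes results on minimum-norm interpolation \cite{NDR20,BL21} and on the implicit bias of stochastic gradient descent \cite{DFKL20}. On the positive side, Amir, Livni and Srebro \cite{ALS22} show that uniform convergence on a distribution-dependent ball does give optimal rates for generalized linear losses. As far as we know, ours is the first lower bound for stochastic convex optimization that holds at once for all accurate algorithms and all distribution-dependent complexity measures. It complements \cite{ADHLR24}, whose complexity measure uses a ghost sample.

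Our construction borrows three known ideas. From Shalev-Shwartz et al.\ \cite{SSSS10} we take losses that depend on random subsets of a huge index set. From Feldman \cite{Fel16} we take maxima over nearly orthogonal vectors, which keep the dimension polynomial. The third is a Gaussian form of the fingerprinting argument \cite{DSSUV15,Liv23,ADHLR24}. The difficulty in combining them is that the learner sees each loss function in full, so features designed to penalize its typical outputs could also reveal the optimum to it.

Section~\ref{sec:main} states and proves the lower bound. Section~\ref{sec:app} applies it to regret bounds and gives the matching upper bound. Section~\ref{sec:ext} treats the conditional game, and Section~\ref{sec:conc} concludes. Routine Gaussian estimates are in Appendix~\ref{app:tools}.

\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a set. The bracket $\ip{\cdot}{\cdot}$ denotes both the Euclidean inner product and the integral $\ip{P}{f}$ of $f$ under $P$. Let $\LL_1$ be the class of $[0,1]$-valued losses that are convex and $1$-Lipschitz in $w$ on the unit ball $\W$ of a Euclidean space. Let $\LL_2\subset\LL_1$ consist of those whose gradient in $w$ is $1$-Lipschitz.

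\section{A Lower Bound for All Learning Algorithms}\label{sec:main}
We first describe the bounds that we rule out. Fix $\ell$, $\mu$ and $n$. A \emph{two-sided posterior bound} consists of a complexity measure $h:\Delta_\W\to\R\cup\{+\infty\}$ and a function $B(a,s)$, nondecreasing in $a$, such that
\begin{equation}\label{eq:bound}
\PP\Bigl[\,|\gen(P,S_n)|\le B\bigl(h(P),S_n\bigr)\text{ for all }P\in\Delta_\W\Bigr]\ge\frac78 .
\end{equation}
Both $h$ and $B$ may depend on $\mu$ and on the learning algorithm. We require nothing of $h$ beyond measurability, and $B$ may depend on the sample in any way.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. Let $\nu\in\{1,2\}$, $n\ge10^6$ and $d=n^{11}$. There is a loss in $\LL_\nu$ on the unit ball of $\R^d$, with values in $[1/4,1]$, such that for every $\eps\in[n^{-1/2},10^{-3}]$ and every $\eps$-accurate algorithm, some finitely supported $\mu$ satisfies the following. If $\HH\subset\Delta_\W$ is any fixed set with $\PP[Q_n\in\HH]\ge1/4$, then with probability at least $1-2e^{-n}$,
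\[
\sup_{P\in\HH}|\gen(P,S_n)|\ge\frac{c}{(\eps\sqrt n)^{\nu}} .
\]
\end{theorem}

\begin{corollary}\label{cor:bounds}
For the loss and the distribution of Theorem~\ref{thm:main}, every two-sided posterior bound satisfies $B(h(Q_n),S_n)\ge c(\eps\sqrt n)^{-\nu}$ with probability at least $0.6$.
\end{corollary}
\begin{proof}
Let $q$ be a lower quartile of $h(Q_n)$, so that $\PP[h(Q_n)\le q]\ge1/4$ and $\PP[h(Q_n)\ge q]\ge3/4$. Apply Theorem~\ref{thm:main} to $\HH=\{P:h(P)\le q\}$. With probability at least $3/4-1/8-2e^{-n}\ge0.6$,
\[
B(h(Q_n),S_n)\ge B(q,S_n)\ge\sup_{P\in\HH}|\gen(P,S_n)|\ge c(\eps\sqrt n)^{-\nu}.\qedhere
\]
\end{proof}

The proof of the theorem goes as follows. Each data point shows a weak signal plus a noise vector from a huge hidden dictionary. An accurate learner cannot separate the two, so its output is correlated with the sum of the noise vectors in its sample. Each data point also penalizes sums of dictionary vectors from a sparse random subset. These penalties barely affect the risk and reveal nothing about the signal. The dictionary is so large, however, that some typical output is penalized by all $n$ points of a fresh sample.

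\subsection{The construction}
A data point is a pair $z=(x,U)$, where $x\in\W$ and $U\subset\W$ is a finite set containing $0$. Define
\[
\phi^{(1)}_U(w)=\max_{u\in U}\ip{w}{u},\qquad
\phi^{(2)}_U(w)=\max_{v\in\mathrm{conv}\,U}\Bigl(\ip{w}{v}-\tfrac12|v|^2\Bigr).
\]
Both functions are convex and $1$-Lipschitz, and $0\le\phi_U^{(2)}\le\phi_U^{(1)}\le1$ on $\W$. The gradient of $\phi^{(2)}_U$ is the Euclidean projection onto $\mathrm{conv}\,U$, which is $1$-Lipschitz. Hence the loss
\[
\ell(w,z)=\tfrac14\bigl(2-\ip{w}{x}+\phi^{(\nu)}_U(w)\bigr)
\]
belongs to $\LL_\nu$ and takes values in $[1/4,1]$.

Fix $\eps$ and an $\eps$-accurate algorithm, and set
\[
\tau=1000\,\eps,\qquad r=\frac{1}{8\tau\sqrt n},\qquad p=n^{-6},\qquad N=n^4p^{-n^2}.
\]
Then $\tau\le1$ and $1/(8\sqrt n)\le r\le1$. Draw the signal $\theta\sim\mathcal N(0,\tau^2I_d/d)$ and the dictionary $g_1,\dots,g_N\sim\mathcal N(0,I_d/d)$ independently. For $A\subset[N]$ with $|A|=n$, write
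\[
u_A=\frac{1}{2\sqrt n}\sum_{j\in A}g_j .
\]
Let $J$ be uniform on $[N]$. Independently of $J$, let $R\subset[N]$ contain each index independently with probability $p$. For fixed $(\theta,g)$, we define $\mu_{\theta,g}$ as the law of the pair
\[
x=\pi\Bigl(\frac{\theta+g_J}{4}\Bigr),\qquad U=\{0\}\cup\{\pi(u_A):A\subset R,\ |A|=n\},
\]
where $\pi$ is the projection onto $\W$. This law has finite support. We generate $S_n$ from independent copies $(J_t,R_t)$ of $(J,R)$, independent of $(\theta,g)$.

Call $(\theta,g)$ \emph{regular} if
\[
\tfrac34\tau\le|\theta|\le2\tau,\qquad |g_j|^2\le2\ \text{ for all } j,\qquad |\ip{g_i}{g_j}|\le\tfrac12n^{-4}\ \text{ for all }i\ne j .
\]
The next lemma, proved in Appendix~\ref{app:tools}, says in particular that the risk is then almost linear.

\begin{lemma}\label{lem:regular}
The pair $(\theta,g)$ is regular with probability at least $0.99$. If it is regular, then:
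\begin{enumerate}
\item[(a)] all the vectors $(\theta+g_j)/4$ and $u_A$ lie in $\W$, so $\pi$ has no effect;
\item[(b)] for each $w\in\W$, at most $4n^4$ indices $j$ satisfy $|\ip{w}{g_j}|>n^{-2}$;
\item[(c)] under $\mu_{\theta,g}$, each $w\in\W$ satisfies $\bigl|16F(w)-8+\ip{w}{\theta}\bigr|\le3n^{-3/2}$.
\end{enumerate}
\end{lemma}

\subsection{Accurate learners retain their noise}
Let $m(P)\in\W$ denote the mean of a posterior $P$, and let $A_n=\{J_1,\dots,J_n\}$.

\begin{lemma}\label{lem:trace}
There is a regular pair $(\theta,g)$ such that, under $\mu_{\theta,g}$,
\[
\PP\bigl[\,|A_n|=n\text{ and }\ip{m(Q_n)}{u_{A_n}}\ge r\,\bigr]\ge0.9 .
\]
\end{lemma}
\begin{proof}
We let $(\theta,g)$ be random and abbreviate $m=m(Q_n)$.

First fix a regular pair. Comparing $Q_n$ with the hypothesis $\theta/|\theta|$ through Lemma~\ref{lem:regular}(c), accuracy gives
\[
\E\bigl[\,|\theta|-\ip{m}{\theta}\bigm|\theta,g\bigr]\le16\eps+6n^{-3/2}\le17\eps .
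\]
The variable inside the expectation is nonnegative, and $|\theta|\ge3\tau/4$. By Markov's inequality,
\begin{equation}\label{eq:signal}
\PP\bigl[\ip{m}{\theta}<\tau/2\bigm|\theta,g\bigr]\le\frac{17\eps}{\tau/4}=0.068 .
\end{equation}

Next, let $D$ be the event that $J_1,\dots,J_n$ are distinct and that none of them lies in $R_1\cup\dots\cup R_n$. Its complement has probability at most $n^2/N+n^2p\le2n^{-4}$. Condition on values of $(J_t,R_t)_{t\le n}$ for which $D$ holds, \emph{without} conditioning on regularity, and set
\[
V=\sum_{t=1}^ng_{J_t}-\frac{\theta}{\tau^2}.
\]
The sample is a function of the vectors $\theta+g_{J_t}$, $t\le n$, and $g_j$, $j\notin A_n$. These vectors and $V$ are jointly Gaussian. The cross-covariance of $V$ with $\theta+g_{J_t}$ is $I_d/d-I_d/d=0$, and its cross-covariance with $g_j$ vanishes for $j\notin A_n$. Thus $V$ is independent of the sample and the seed, and hence of $m$. Since $V\sim\mathcal N(0,(n+\tau^{-2})I_d/d)$ and $|m|\le1$, Chebyshev's inequality yields
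\begin{equation}\label{eq:residual}
\PP\Bigl[D\text{ and }|\ip{m}{V}|>\frac1{4\tau}\Bigr]\le\frac{16\tau^2(n+\tau^{-2})}{d}\le32n^{-10}.
\end{equation}

The four failure probabilities $0.01$, $0.068$, $2n^{-4}$ and $32n^{-10}$ sum to less than $0.1$. So with probability at least $0.9$ the pair is regular, $D$ holds, and by \eqref{eq:signal} and \eqref{eq:residual},
\[
\ip{m}{u_{A_n}}=\frac{1}{2\sqrt n}\Bigl(\frac{\ip{m}{\theta}}{\tau^2}+\ip{m}{V}\Bigr)
\ge\frac{1}{2\sqrt n}\Bigl(\frac1{2\tau}-\frac1{4\tau}\Bigr)=r .
\]
For some value of $(\theta,g)$, necessarily regular, the conditional probability of this event is at least $0.9$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix the pair given by Lemma~\ref{lem:trace}, put $\mu=\mu_{\theta,g}$, and suppose that $\PP[Q_n\in\HH]\ge1/4$. The event
\[
G=\bigl\{|A_n|=n,\ \ip{m(Q_n)}{u_{A_n}}\ge r,\ Q_n\in\HH\bigr\}
\]
has probability at least $0.15$. Let $k=np^{-n^2}$. The probability that $A_n$ meets a given set of at most $kn$ indices is at most $kn^2/N=1/n<0.15$. We can therefore pick $k$ outcomes in $G$, one after another, whose index sets are pairwise disjoint. This gives deterministic posteriors $P^1,\dots,P^k\in\HH$ and disjoint $n$-element sets $A^1,\dots,A^k$ such that
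\[
\ip{m(P^i)}{u_{A^i}}\ge r\qquad\text{for all }i\le k .
\]

Now draw $S_n$. The events $\{A^i\subset R_1\cap\dots\cap R_n\}$ are independent, because the sets $A^i$ are disjoint. Each has probability $p^{n^2}$, so at least one occurs with probability at least $1-e^{-n}$. Let $i$ be the first index for which this happens, and write $P=P^i$, $m=m(P^i)$ and $u=u_{A^i}$.

Write $Z_t=(x_t,U_t)$. For every $t$ we have $u\in U_t$, and hence $ru\in\mathrm{conv}\,U_t$. It follows that $\phi^{(1)}_{U_t}(m)\ge r$ and $\phi^{(2)}_{U_t}(m)\ge r^2-r^2/2$. In both cases, Jensen's inequality gives
\[
\ip{P}{\phi^{(\nu)}_{U_t}}\ge\phi^{(\nu)}_{U_t}(m)\ge r^\nu/2 .
\]
The index $i$ depends only on $R_1,\dots,R_n$, so it is independent of $J_1,\dots,J_n$. By Lemma~\ref{lem:regular}(b), we have $|\ip{m}{g_{J_t}}|\le n^{-2}$ for all $t$, except with probability at most $4n^5/N\le e^{-n}$. Outside the two exceptional events, parts (a) and (c) of the lemma give
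\[
16L(P,S_n)\ge8-\ip{m}{\theta}-n^{-2}+2r^\nu,\qquad 16F(P)\le8-\ip{m}{\theta}+3n^{-3/2}.
\]
Since $4n^{-3/2}\le1/(64n)\le r^2\le r^\nu$, we conclude that $L(P,S_n)-F(P)\ge r^\nu/16$. This proves the theorem with $c=1/(16\cdot8000^2)$. \qed

\medskip
We close the section with two comments on the scope of the result.

\medskip\noindent\textbf{Randomization does not help.}
For smooth or Lipschitz losses it is tempting to improve a bound by adding noise to the output. Our argument uses the posterior only through its mean, and by convexity noise can only increase the penalties. Theorem~\ref{thm:main} thus applies to any smoothed, subsampled or quantized version of an algorithm, with $\eps$ equal to the accuracy of that version.

\medskip\noindent\textbf{Two-sidedness cannot be dropped.}
As in \cite{NK19}, the deviation we exhibit has the training error above the risk. This is unavoidable. Online gradient descent \cite{Zin03} has regret at most $2\sqrt n$ on the losses $\ell(\cdot,Z_t)$. On the costs $c_t$, its regret against $P$ is therefore at most $2\sqrt n+n(F(P)-\inf F)$. So a one-sided bound always exists, with the excess risk itself as the complexity measure. To evaluate it, one must already know that the algorithm is accurate.

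\section{Applications}\label{sec:app}
We now pass from regret bounds to two-sided posterior bounds, and then show that the resulting barrier is attained.

\subsection{Regret bounds that ignore the sign of the costs}
Let $h$ be a complexity measure and let $\rho(a,s)$ be nondecreasing in $a$. We call $(h,\rho)$ an \emph{unsigned regret bound} if for each $\sigma\in\{-1,1\}$ there is an online algorithm, choosing $P_t\in\Delta_\W$ on the basis of $Z_1,\dots,Z_{t-1}$, such that almost surely
\[
\sum_{t=1}^n\ip{P_t-P}{\sigma c_t}\le\rho(h(P),S_n)\qquad\text{for all }P\in\Delta_\W .
\]

\begin{lemma}\label{lem:convert}
If $(h,\rho_1),\dots,(h,\rho_K)$ are unsigned regret bounds, then \eqref{eq:bound} holds with
\[
B(a,s)=\min_{j\le K}\frac{\rho_j(a,s)}{n}+\sqrt{\frac{\log(16K)}{2n}} .
\]
\end{lemma}
\begin{proof}
This is the conversion of \cite{LN23}, applied with both signs. For each of the $2K$ online algorithms,
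\[
\sigma\,\gen(P,S_n)=\frac1n\sum_{t=1}^n\ip{P_t-P}{\sigma c_t}-\frac1n\sum_{t=1}^n\ip{P_t}{\sigma c_t}.
\]
The terms of the last sum are martingale differences. They do not depend on $P$, and each lies in a predictable interval of length one. The Hoeffding--Azuma inequality at level $1/(16K)$ and a union bound finish the proof.
\end{proof}

\begin{corollary}\label{cor:regret}
For the loss and the distribution of Theorem~\ref{thm:main}, every unsigned regret bound satisfies, with probability at least $0.6$,
\[
\frac{\rho(h(Q_n),S_n)}{n}\ge\frac{c}{(\eps\sqrt n)^\nu}-\frac{2}{\sqrt n}.
\]
\end{corollary}
\begin{proof}
Combine Lemma~\ref{lem:convert}, for $K=1$, with Corollary~\ref{cor:bounds}.
\end{proof}

The main example is FTRL \cite[Section 3.2]{LN23}. If $h$ is $\alpha$-strongly convex with respect to a norm with dual $\|\cdot\|_*$, the regret bound
\begin{equation}\label{eq:ftrl}
\frac{h(P)-\inf h}{\eta}+\frac{\eta}{2\alpha}\sum_{t=1}^n\|c_t\|_*^2
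\end{equation}
holds for arbitrary costs, so it is unsigned. Corollary~\ref{cor:regret} thus covers every choice of $h$, of the norm and of $\eta$. The optimistic version, with $\|\ell(\cdot,Z_t)\|_*$ in place of $\|c_t\|_*$, is unsigned too, as one sees by negating the hints along with the costs. So are the exponential-weights, parameter-free, $p$-norm and smoothed relative-entropy bounds of \cite{LN23}. Tuning $\eta$ over a grid is the case $K>1$ of Lemma~\ref{lem:convert}. The second-order bound of \cite[Section 3.1.3]{LN23} involves the empirical second moment of the loss. Our loss is at least $1/4$, so that bound is at least a constant multiple of the plain exponential-weights bound.

Since \eqref{eq:ftrl} is nonnegative, Corollary~\ref{cor:regret} also bounds its expectation from below. The barrier therefore extends to the corresponding bounds on the expected generalization error in \cite{LN22} and \cite[Section 4.2]{LN23}.

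\subsection{A matching upper bound}
Consider regularized empirical risk minimization, which returns the point mass at
\begin{equation}\label{eq:rerm}
W_n=\mathop{\mathrm{arg\,min}}_{w\in\W}\Bigl\{L(w,S_n)+\frac\lambda2|w|^2\Bigr\}.
\end{equation}

\begin{proposition}\label{prop:upper}
Let $\ell\in\LL_\nu$, in any dimension, and let $\lambda=\eps\ge2/\sqrt n$. Then \eqref{eq:rerm} is $\eps$-accurate, and for every $\mu$ there is a nonnegative unsigned regret bound with
\[
\frac{\E[\rho(h(Q_n),S_n)]}{n}\le\frac{4}{(\eps\sqrt n)^\nu}+\frac{8}{\sqrt n}.
\]
\end{proposition}
\begin{proof}
The first part is standard \cite{BE02,SSSS10}. Let $W_n'$ be the output after one data point is replaced. Strong convexity gives $\lambda|W_n-W_n'|^2\le\frac2n|W_n-W_n'|$, so $|W_n-W_n'|\le2/(\lambda n)$. The expected generalization error is then at most $2/(\lambda n)$, and the expected excess risk is at most $\lambda/2+2/(\lambda n)\le\eps$.

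Let $w_\mu=\E[W_n]$ and $h(P)=\int|w-w_\mu|^\nu\,\mathrm dP(w)$. The Efron--Stein inequality, summed over coordinates, gives $\E|W_n-w_\mu|^2\le2/(\eps^2n)$. Hence $\E[h(Q_n)]\le2(\eps\sqrt n)^{-\nu}$. It remains to show that $\rho(a,s)=2na+8\sqrt n$ is an unsigned regret bound.

For $\nu=1$ the costs are $2$-Lipschitz, so always playing $w_\mu$ has regret at most $2nh(P)$. For $\nu=2$, define
\[
\tilde c_t(w)=\sigma\ip{\nabla c_t(w_\mu)}{w-w_\mu}+\tfrac12|w-w_\mu|^2 .
\]
Since $c_t$ is a difference of two convex functions with $1$-Lipschitz gradients,
\[
\tilde c_t(w)-|w-w_\mu|^2\le\sigma\bigl(c_t(w)-c_t(w_\mu)\bigr)\le\tilde c_t(w).
\]
The functions $\tilde c_t$ are convex and $4$-Lipschitz on $\W$, so online gradient descent has regret at most $8\sqrt n$ on them. By the last display, the same iterates have regret at most $8\sqrt n+nh(P)$ against $P$ on the costs $\sigma c_t$.
\end{proof}

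Say that an algorithm is \emph{certified at rate $\beta$} if it is $\beta$-accurate and every finitely supported $\mu$ admits a two-sided posterior bound with $\PP[B(h(Q_n),S_n)\le\beta]\ge1/2$.

\begin{corollary}\label{cor:rates}
For $n\ge10^6$, the best rate at which some algorithm can be certified, in the worst case over losses in $\LL_\nu$, is of order $n^{-1/4}$ for $\nu=1$ and of order $n^{-1/3}$ for $\nu=2$. These rates are attained by online-to-PAC conversions.
\end{corollary}
\begin{proof}
For the upper bound, apply Proposition~\ref{prop:upper} with $\eps=n^{-\nu/(2\nu+2)}$, then Lemma~\ref{lem:convert} and Markov's inequality. For the lower bound we may assume $\beta\le10^{-3}$. Corollary~\ref{cor:bounds} with $\eps=\max\{\beta,n^{-1/2}\}$ gives $\beta\ge c(\eps\sqrt n)^{-\nu}$. So either $\beta\ge c$ or $\beta^{\nu+1}\ge cn^{-\nu/2}$.
\end{proof}

\subsection{Example: stability of regularized empirical risk minimization}
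An algorithm is \emph{$\gamma$-uniformly stable} if replacing one data point changes $\ip{Q_n}{\ell(\cdot,z)}$ by at most $\gamma$, for every $z$. Bousquet, Klochkov and Zhivotovskiy \cite{BKZ20}, sharpening \cite{FV19}, show that such an algorithm satisfies $|\gen(Q_n,S_n)|=O(\gamma\log n+n^{-1/2})$ at any fixed confidence level.

The algorithm \eqref{eq:rerm} is uniformly stable with $\gamma=2/(\lambda n)$. For $\lambda\in[2n^{-1/2},10^{-3}]$ and $\nu=1$, Corollary~\ref{cor:bounds} shows that two-sided posterior bounds cannot go below $c\gamma\sqrt n/2$. At $\lambda=2n^{-1/2}$, the true error is $O(n^{-1/2}\log n)$, while every such bound is at least a positive constant.

\section{Extensions: The Conditional Game}\label{sec:ext}
The conditional game is not covered by \eqref{eq:bound}, because its complexity measure may depend on a ghost sample. In this section $\W$ is a compact metric space, $\ell$ is continuous in $w$, $\mu$ has finite support, and $Q_n$ is a function of $S_n$.

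The online learner is given a supersample $\widehat S=(Z_t^{+1},Z_t^{-1})_{t\le n}$ of $2n$ independent draws from $\mu$. Independent uniform signs $I_1,\dots,I_n$ select the training points $Z_t=Z_t^{I_t}$. The learner picks $P_t$ knowing $\widehat S$ and $I_1,\dots,I_{t-1}$, and its cost function is
\[
c_t=-I_tf_t,\qquad\text{where}\qquad f_t=\ell(\cdot,Z_t^{-1})-\ell(\cdot,Z_t^{+1}).
\]
With this normalization, $-\frac1n\sum_t\ip{P}{c_t}$ is the error of $P$ on the ghost sample minus its training error. A \emph{conditional regret bound} is a function $\Phi(P,\widehat S)$ for which some online learner guarantees
\[
\sum_{t=1}^n\ip{P_t-P}{c_t}\le\Phi(P,\widehat S)\qquad\text{for all }P\in\Delta_\W\text{ and all }I\in\{-1,1\}^n .
\]
This includes bounds built from the norms or the squares of the costs, as neither depends on $I$. Let $\mathcal V_n$ be the infimum of $\E[\Phi(Q_n,\widehat S)]/n$ over all conditional regret bounds. It is the best bound on $\E[\gen(Q_n,S_n)]$ that they provide. We call $\E[L(Q_n,S_n)-\min_wL(w,S_n)]$ the \emph{optimization error}.

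\begin{theorem}\label{thm:cond}
Let $0<\gamma\le\xi$. Every $\gamma$-uniformly stable algorithm with optimization error at most $\xi$ satisfies
\[
\mathcal V_n\le\min\{\gamma\sqrt n,\ 3\xi,\ 1\}.
\]
Conversely, there are a loss, a distribution and such an algorithm with $\mathcal V_n\ge c'\min\{\gamma\sqrt n,\xi,1\}$, where $c'>0$ is an absolute constant.
\end{theorem}

For \eqref{eq:rerm} with $\lambda=2n^{-1/2}$ we may take $\gamma=\xi=n^{-1/2}$. The conditional game thus certifies the optimal rate in stochastic convex optimization, although the bound that does so contains the error on the ghost sample. Taking $\xi=1$ shows that stability alone gives $\min\{\gamma\sqrt n,1\}$ and no more. This is a limit on the method of proof. Lower bounds on the actual tails of stable algorithms are a different matter, studied in \cite{BKZ20,Dew26}.

\subsection{Proof of the upper bound}
First let the learner always play $\bar P=\E[Q_n\mid\widehat S]$. Its regret is at most $\Phi(P,\widehat S)=\sum_t|\ip{P-\bar P}{f_t}|$. As a function of $I$, the variable $\ip{Q_n}{f_t}$ lies in $[-1,1]$ and changes by at most $2\gamma$ when one sign is flipped. By the Efron--Stein inequality, its conditional variance is at most $\min\{n\gamma^2,1\}$. Hence $\mathcal V_n\le\min\{\gamma\sqrt n,1\}$.

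For the remaining bound we use the potential method of Cover \cite{Cov65}, with an offset as in \cite{FRS15}. Put $T=\sum_t\bigl(\ell(\cdot,Z_t^{+1})+\ell(\cdot,Z_t^{-1})\bigr)$ and
\[
H(I)=\max_{w}\Bigl(\sum_{t=1}^nI_tf_t(w)-T(w)\Bigr)=-2n\min_wL(w,S_n).
\]
Given $\widehat S$, the Doob decomposition of $H$ reads $H-\E[H\mid\widehat S]=\sum_tI_ta_t$, with $a_t$ determined by $I_1,\dots,I_{t-1}$. Changing $I_t$ from $-1$ to $1$ adds to $H$ a number between $2\min f_t$ and $2\max f_t$. So $a_t\in[\min f_t,\max f_t]$, and the learner can choose $P_t$ with $\ip{P_t}{f_t}=a_t$. Its regret against $P$ is
\[
\sum_{t=1}^nI_t\ip{P}{f_t}-H+\E[H\mid\widehat S]\le\ip{P}{T}+\E[H\mid\widehat S].
\]
Taking the right-hand side as $\Phi$, we obtain
\[
\mathcal V_n\le\E\Bigl[F(Q_n)+L(Q_n,S_n)-2\min_wL(w,S_n)\Bigr]\le\E[\gen(Q_n,S_n)]+2\xi\le\gamma+2\xi .
\]
The last step is the classical bound on the expected error of a stable algorithm \cite{BE02}. \qed

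\subsection{Proof of the lower bound}
Write $Q(I)$ for the posterior computed from the training set selected by $I$. Suppose that, given $\widehat S$, the vectors $I$ and $I'$ are both uniform on $\{-1,1\}^n$ but are coupled arbitrarily. Play the game with the signs $I$ and take $Q(I')$ as the comparator. The learner's total cost has mean zero, and $(Q(I'),\widehat S)$ has the same law as $(Q_n,\widehat S)$. Therefore
\begin{equation}\label{eq:coupling}
n\mathcal V_n\ge\E\Bigl[\sum_{t=1}^nI_t\ip{Q(I')}{f_t}\Bigr].
\end{equation}

We use the following standard fact \cite[Section 4.4]{Ver18}. An $n\times n$ matrix $M$ with independent centered entries bounded by $2/\sqrt n$ has expected operator norm $\E\|M\|\le C_0$, for an absolute constant $C_0\ge1$. Set $\kappa=1/(2\pi C_0)$, $k=4n^2$ and $a=\min\{\gamma\sqrt n,\xi,1\}$.

Let $\mu$ be uniform on the pairs $z=(x,j)\in\{-1,1\}^k\times[k]$. Let $\W=[-1,1]^k$ and $\ell(w,z)=(1+aw_j)/2$. The algorithm returns the point $w$ with coordinates
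\[
w_j=\mathrm{clip}(\kappa y_j),\qquad y_j=\frac1{\sqrt n}\sum_{s=1}^nx_{s,j},
\]
where $\mathrm{clip}$ is the projection onto $[-1,1]$. Replacing one data point changes any loss by at most $a\kappa/\sqrt n\le\gamma$. The loss ranges over an interval of length $a$, so the optimization error is at most $\xi$.

Write $Z_t^{\pm1}=(x_t^\pm,j_t^\pm)$. With probability at least $1/2$, the $2n$ indices $j_t^\pm$ are distinct. When they are not, take $I$ and $I'$ independent, which contributes zero to \eqref{eq:coupling}. From now on, condition on distinct indices. Let $b_s=(x_s^+-x_s^-)/2$ and
\[
M_{ts}=\frac{b_{s,j_t^-}-b_{s,j_t^+}}{\sqrt n}.
\]
These entries are independent, centered, bounded by $2/\sqrt n$ and of variance $1/n$. In particular $\E|M_{ts}|\ge1/(2\sqrt n)$, so the Frobenius norm satisfies $\E\|M\|_F\ge\frac1n\sum_{t,s}\E|M_{ts}|\ge\sqrt n/2$.

Given $\widehat S$, let $\Gamma$ and $\Gamma'$ be jointly Gaussian vectors in $\R^n$, each standard, with cross-covariance $M/\|M\|$ (we read $0/0$ as $0$). Let $I$ and $I'$ be their vectors of signs. This kind of coupling is familiar from the Forrelation problem \cite{Aar10}. Both sign vectors are uniform, and
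\[
\E[I_tI'_s\mid\widehat S]=\frac2\pi\arcsin\frac{M_{ts}}{\|M\|}.
\]
Let $y$ be computed from the training set selected by $I'$. Then $y_{j_t^-}-y_{j_t^+}$ equals $\sum_sM_{ts}I'_s$ plus a function of $\widehat S$. Using $v\arcsin v\ge v^2$ and then the Cauchy--Schwarz inequality,
\[
\E\Bigl[\sum_{t=1}^nI_t\bigl(y_{j_t^-}-y_{j_t^+}\bigr)\Bigr]\ge\frac2\pi\,\E\Bigl[\frac{\|M\|_F^2}{\|M\|}\Bigr]\ge\frac2\pi\cdot\frac{(\E\|M\|_F)^2}{\E\|M\|}\ge\kappa n .
\]
Finally, $|\mathrm{clip}(v)-v|\le v^2/4$ for all $v$, and $\E[y_j^2]=1$ because $I'$ is independent of $\widehat S$. Hence
\[
\E\Bigl[\sum_{t=1}^nI_t\ip{Q(I')}{f_t}\Bigr]\ge\frac a2\Bigl(\kappa^2n-2n\cdot\frac{\kappa^2}{4}\Bigr)=\frac{a\kappa^2n}{4}.
\]
Removing the conditioning and applying \eqref{eq:coupling} gives $\mathcal V_n\ge a\kappa^2/8$. \qed

\section{Conclusion}\label{sec:conc}
Replacing the relative entropy by a better regularizer overcomes the information-theoretic lower bounds for convex learning on their own hard instances. We have shown that it does not overcome them in general. No choice of learning algorithm, regularizer and norm takes the unconditional FTRL bounds of \cite{LN23} past $n^{-1/4}$ for Lipschitz losses, or past $n^{-1/3}$ for smooth ones.

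A bound that does better must give up one of the features of \eqref{eq:bound}. It may be one-sided. It may hold only for the actual output of the algorithm, as stability bounds do. Or it may let the complexity of a posterior depend on the data, as the conditional game does. Theorem~\ref{thm:cond} shows that the conditional game still loses a factor of $\sqrt n$ on general stable algorithms.

We have not optimized the constants or the dimension in Theorem~\ref{thm:main}. Uniform convergence over the ball shows that a constant lower bound needs dimension at least of order $n$, and we do not know the smallest dimension that suffices. It would also be interesting to find the sharp exponents for non-Euclidean geometries.

\appendix
\section{Technical Tools: The Proof of Lemma~\ref{lem:regular}}\label{app:tools}
For $Y\sim\mathcal N(0,I_d/d)$ and $s\in(0,1)$, we have $\PP[\,||Y|^2-1|>s]\le2e^{-ds^2/8}$ \cite[Example 2.11]{Wai19}. Apply this with $s=n^{-4}/2$ to the $N^2+1$ vectors
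\[
\theta/\tau,\qquad g_j\quad(j\le N),\qquad (g_i\pm g_j)/\sqrt2\quad(i<j).
\]
If all their squared norms are within $s$ of $1$, then the pair is regular, because
\[
\ip{g_i}{g_j}=\frac12\Bigl(\Bigl|\frac{g_i+g_j}{\sqrt2}\Bigr|^2-\Bigl|\frac{g_i-g_j}{\sqrt2}\Bigr|^2\Bigr).
\]
The failure probability is at most $4N^2e^{-n^3/32}$. For $n\ge10^6$ we have $2\log N=(12n^2+8)\log n\le n^3/64$, so this is less than $0.01$. Now fix a regular pair.

\medskip\noindent(a) We have $|\theta+g_j|/4\le(2+\sqrt2)/4\le1$ and $|u_A|^2\le(2n+n^{-2}/2)/(4n)\le1$.

\medskip\noindent(b) Let $\Lambda=\{j:|\ip{w}{g_j}|>n^{-2}\}$, and let $s_j$ be the sign of $\ip{w}{g_j}$. Then
\[
|\Lambda|^2n^{-4}\le\Bigl\langle w,\sum_{j\in\Lambda}s_jg_j\Bigr\rangle^2\le\Bigl|\sum_{j\in\Lambda}s_jg_j\Bigr|^2\le2|\Lambda|+\tfrac12|\Lambda|^2n^{-4},
\]
which gives $|\Lambda|\le4n^4$.

\medskip\noindent(c) By (a),
\[
16F(w)=8-\ip{w}{\theta}-\E\ip{w}{g_J}+4\,\E\bigl[\phi_U^{(\nu)}(w)\bigr].
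\]
By (b), $|\E\ip{w}{g_J}|\le n^{-2}+4\sqrt2\,n^4/N\le2n^{-2}$. The set $R$ meets $\Lambda$ with probability at most $4n^4p=4n^{-2}$. When it does not, every $n$-element set $A\subset R$ satisfies $\ip{w}{u_A}\le n^{-3/2}/2$. Since $0\le\phi_U^{(\nu)}\le\phi_U^{(1)}\le1$, it follows that
\[
0\le\E\bigl[\phi_U^{(\nu)}(w)\bigr]\le\tfrac12n^{-3/2}+4n^{-2}.
\]
The total error is at most $2n^{-3/2}+18n^{-2}\le3n^{-3/2}$. \qed

\end{document}
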